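# The Sample Complexity of Hierarchical Classification in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A class hierarchy is expected to reduce the data needed for classification with many classes. Parameter counting does not explain this: with unlimited computation, about $k$ observations are necessary and sufficient for $k$ classes, whatever the tree. This paper shows that the advantage appears once training must run in polynomial time, and determines its size. Consider top-down classifiers on $\mathbb R^d$ with polynomial decision functions of fixed degree. If each class takes part in at most $w$ sibling comparisons, a linear program comes within any fixed $\varepsilon$ of the best such classifier from about $kw^{d-1}$ observations, under every distribution and without knowing the tree. Under the conjectured pseudorandomness of Goldreich's generator on expanders, the exponent is optimal for degree two and higher. A complete $b$-ary hierarchy therefore needs about $kb^{d-1}$ observations, which ranges from $k$ for a binary tree to $k^d$ for flat classification. The upper bound rests on a decomposition theorem for pairwise separated regions. That theorem also gives a nearly tight bound on overlays of envelopes of polynomials in every dimension.

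**Keywords:** agnostic learning, computational-statistical gap, multi-class classification, polynomial partitioning, structured learning

## 1. Introduction

Gene functions, documents and images are catalogued in trees with thousands of leaves, often with few labeled examples per leaf. A top-down classifier exploits such a tree by comparing a class only with its siblings, and each of its ancestors with theirs. A flat classifier compares every class with every other. The basic question is how much data the smaller number of comparisons saves.

Three lines of work bear on this question. In the first, Wang, Shen and Pan (2011) bound the entropy of a large margin hierarchical method through the number of sibling pairs,
$$c(\mathcal H)=\sum_j\binom{|chi(j)|}{2}.$$
In a two-dimensional example, their rates involve $k$ for a binary tree and $k(k-1)/2$ for flat classification. Both rates are upper bounds.

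In the second, Daniely, Sabato and Shalev-Shwartz (2012) show that flat and tree-based linear classifiers have the same sample complexity up to logarithms. Their learner minimizes the training error exactly, which is intractable, and they leave the effect of computation open.

The third line imposes efficiency. Recent robust multiclass learners assume Gaussian or log-concave inputs (Diakonikolas, Iakovidis and Ma, 2026; Diakonikolas, Kane and Ma, 2026). For sparse binary problems, Daniely, Linial and Shalev-Shwartz (2013) show, under a hardness assumption, that efficiency can increase the required sample size.

This article determines what a regular hierarchy saves an efficient learner when nothing is assumed about the distribution. Fix the input dimension $d$ and a polynomial kernel of degree at least two. The table gives the number of observations needed for a small constant excess error, up to arbitrarily small changes in the exponent. The superlinear lower bounds are conditional on Assumption A in Appendix A.

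| Hierarchy | Unlimited computation | Polynomial time |
|---|---|---|
| Flat | $k$ | $k^d$ |
| Complete, of depth $H$ | $k$ | $k^{1+(d-1)/H}$ |
| Complete binary | $k$ | $k$ |

For $d=2$, the last column has the order of $c(\mathcal H)$. In the plane, the count of Wang, Shen and Pan thus gives the correct exponent, for a computational reason.

The upper bound is unconditional. Applying partition theorems such as those of Chazelle and Welzl (1989) to the $\binom k2$ boundaries of a flat classifier leads to about $k^{2d}$ cells. We prove that $k$ pairwise separated regions behave as though they had only $O(k)$ boundaries. For the lower bound, we realize an expander as the incidence pattern of random grid points and thin slabs. Random hypergraphs, the usual source of such bounds, give only the exponent $d/2$ in our reduction.

Section 2 sets up the problem. Section 3 presents the classifier and the geometric results. Section 4 gives the upper and lower bounds, with examples. Section 5 discusses their scope. The assumption, the cited facts and the proofs are in the appendices.

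## 2. Single-path Hierarchical Classification

Let $\mathcal H$ be a rooted tree with leaf set $\mathcal L$, where $|\mathcal L|=k\ge2$. Every non-leaf node $j$ has a set $chi(j)$ of at least two children. Observations $(X,Y)\in\mathbb R^d\times\mathcal L$ are independent with a common, arbitrary distribution. A label that stops at an internal node is represented by an extra leaf.

Each non-root node $j$ has a decision function $f_j$, a polynomial of degree at most $p$, where $p\geq1$. The top-down rule $h_f$ starts at the root and repeatedly moves to the child with the largest $f_j(x)$ until it reaches a leaf. Ties go to the smallest index. Flat classification is the case in which all leaves are children of the root.

For a leaf $y$, let $k_y$ be the total number of siblings of the nodes on the path to $y$. This is the number of comparisons in the hierarchical margin of Wang, Shen and Pan (2011). The *width* of $\mathcal H$ is
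$$w=\max_{y\in\mathcal L}k_y\le k-1 .$$
The width of a subtree is defined by regarding it as a hierarchy on its own.

For a loss $l:\mathcal L^2\to[0,1]$, write $GE(h)=E\,l(Y,h(X))$. The *regret* of a learner $\hat h$ is the supremum over distributions of
$$E\,GE(\hat h)-\inf_fGE(h_f).$$
The learner may be randomized and need not output a top-down rule. It runs in *polynomial time* if training and prediction take time polynomial in $k$ and the bit length of the data.

Upper bounds below hold for every loss, including normalized H-losses and symmetric difference losses. Lower bounds concern the 0-1 loss. Constants may depend on $d$, $p$ and a slack $\eta>0$ in the exponents.

The following benchmark is essentially that of Daniely, Sabato and Shalev-Shwartz (2012).

**Lemma 1** *For every $\mathcal H$ and $n\ge k$, the least regret attainable from $n$ observations with unlimited computation lies between $c\sqrt{k/n}$ and $C\sqrt{k\log n/n}$.*

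## 3. Proposed Method

The method searches over fractional packings of simple labeled regions. We first define it, and then show that few regions suffice.

### 3.1 Cells and Cost Function

A *cell of order $r$* is a subset of $\mathbb R^d$ defined by a conjunction of at most $r$ polynomial inequalities, strict or not, each of degree at most $r$.

Take $2n$ observations. To classify $x$, draw $I$ uniformly from $\{n+1,\dots,2n\}$ and replace $X_I$ by $x$. The labels in the second half of the sample are not used. Let $\mathcal G$ be the family of nonempty index sets $\{i\le 2n:X_i\in U\}$, where $U$ ranges over cells of order $r$. For $G\in\mathcal G$ and $a\in\mathcal L$, put
$$N_{G,a}=\sum_{i\in G,\ i\le n}\big(1-l(Y_i,a)\big),\qquad \kappa=\sqrt{2\log(nk|\mathcal G|)}.$$
Using a deterministic solver that is not given $I$, solve
$$\max_{\lambda\ge0}\ \sum_{G,a}\lambda_{G,a}\big(N_{G,a}-\kappa\sqrt{|G|}\big)
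\quad\text{subject to}\quad \sum_{G\ni i}\sum_a\lambda_{G,a}\le1\ \ (i\le2n).\tag{1}$$
The classifier $\hat h_r$ predicts $a$ with probability $\sum_{G\ni I}\lambda_{G,a}$. It predicts a fixed class with the remaining probability.

For fixed $r$ this takes polynomial time. One inequality cuts out $n^{O(1)}$ index sets, which can be listed by adding the points one at a time and testing linear feasibility in the coefficients. Hence $\mathcal G$ has size $n^{O(1)}$ and can be listed as well. The penalties in (1) may be rounded up within a factor of two, which affects only constants.

The square-root penalty resembles that of Scott and Nowak (2006) for dyadic trees, and the analysis uses classical symmetrization.

**Lemma 2** *Suppose that any $2n$ points can be partitioned into at most $M$ subsets, each cut out by a cell of order $r$, such that the classifier $h$ is constant on each subset. Then*
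$$E\,GE(\hat h_r)\le GE(h)+C_r\sqrt{M\log(nk)/n}.$$

### 3.2 Pairwise Separated Regions

A set has *complexity* at most $E$ if it is a Boolean combination of sign conditions on at most $E$ polynomials of degree at most $E$. A set $A$ *crosses* a set $\tau$ if $\tau$ meets both $A$ and its complement.

The next lemma is a convenient form of the partition theorems of Agarwal, Matoušek and Sharir (2013) and Matoušek and Patáková (2015). Its proof follows their ideas.

**Lemma 3** *Given $d$, $E$, $\alpha\in(1-1/d,1]$ and $\rho>0$, there is an $R$ with the following property. For every finite $S\subset\mathbb R^d$, the space $\mathbb R^d$ has a partition into at most $R$ sets of complexity at most $R$ such that every set $A$ of complexity at most $E$ satisfies*
$$\sum_{\tau\text{ crossed by }A}|S\cap\tau|^\alpha\le\rho|S|^\alpha .$$

Call a map $h$ from $\mathbb R^d$ to a finite set *$E$-separated* if, for any two values $a\ne a'$, some set of complexity at most $E$ contains $h^{-1}(a)$ and is disjoint from $h^{-1}(a')$. Such a map with $b$ values may need $\binom b2$ separating sets. Nevertheless, the following bound is linear in $b$.

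**Theorem 1** *Given $d$, $E$ and $\alpha\in(1-1/d,1]$, there are constants $C$ and $R$ with the following property. Let $h_1,\dots,h_t$ be $E$-separated maps with at most $b$ values each, and let $S\subset\mathbb R^d$ be finite and nonempty. Then $S$ can be covered by at most*
$$C\,t\,b\,|S|^\alpha$$
*disjoint regions, on each of which all the maps are constant. Each region is an intersection of at most $1+\log_2|S|$ sets of complexity at most $R$.*

The idea is that two values occurring in the same part of a partition force their separating set to cross that part. When $b$ is large, almost every value occurs in exactly the same parts as some other value, and so it occurs in few parts. In one dimension this resembles the block argument for Davenport–Schinzel sequences (Sharir and Agarwal, 1995).

**Corollary 1** *For every $\eta>0$, the vector $(h_1(x),\dots,h_t(x))$ takes $O((tb)^{d+\eta})$ values as $x$ ranges over $\mathbb R^d$. In particular, take a fixed number of families of $b$ polynomials of bounded degree on $\mathbb R^d$, in general position. The overlay of their maximization diagrams has $O(b^{d+\eta})$ vertices.*

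For a single family, the vertex bound is due to Sharir (1994). For overlays it is due to Agarwal, Schwarzkopf and Sharir (1996) when $d=2$ and to Koltun and Sharir (2003) when $d=3$. We know of no earlier proof for $d\ge4$.

### 3.3 Cells and Hierarchy $\mathcal H$

Applying Theorem 1 to groups of $w$ consecutive leaves gives the decomposition required by Lemma 2.

**Lemma 4** *For every $d$, $p$ and $\eta>0$ there are $r$ and $C$ with the following property. For every top-down rule $h_f$ on a hierarchy of width $w$, any $n$ points can be covered by at most*
$$C\,(kw^{d-1})^{1/d}\,n^{1-1/d+\eta}$$
*disjoint cells of order $r$, on each of which $h_f$ is constant.*

## 4. Statistical Learning Theory

### 4.1 Theory

**Theorem 2** *For every $d$, $p$ and $\eta>0$ there are $r$ and $C$ such that the polynomial-time classifier $\hat h_r$, trained on $2n$ observations, satisfies*
$$E\,GE(\hat h_r)\le\inf_fGE(h_f)+C\,n^{\eta}\Big(\frac{kw^{d-1}}{n}\Big)^{1/(2d)}$$
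*for every distribution and every hierarchy on $\mathcal L$, where $w$ is the width of that hierarchy. If $p=1$, the last term may be replaced by $C\sqrt{kw^{\lfloor d/2\rfloor}\log(nk)/n}$.*

Consequently, for any fixed $\varepsilon,\eta>0$, regret $\varepsilon$ is attainable in polynomial time from $O((kw^{d-1})^{1+\eta})$ observations. Program (1) does not use $\mathcal H$, so the same classifier satisfies the bound for all hierarchies at once.

The converse holds even for learners that know the tree.

**Theorem 3** *Suppose that Assumption A holds, and let $d\ge2$ and $p\ge2$. For every $\eta>0$ there is an $\varepsilon>0$ with the following property. Consider a sequence of hierarchies with $k\to\infty$, each containing $g$ disjoint subtrees of width at least $b$, where $b\ge k^{\Omega(1)}$. Then no polynomial-time learner has regret at most $\varepsilon$ from $O(g\,b^{d-\eta})$ observations.*

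*The same conclusion holds for linear decision functions ($p=1$) on $\mathbb R^{3d-1}$.*

Some complexity assumption is unavoidable, since the training error can be minimized in polynomial time if $\mathrm P=\mathrm{NP}$. The use of local generators for learning lower bounds follows Applebaum and Raykov (2016) and Daniely and Vardi (2021). The new step is to realize an expander with nearly $b^d$ edges in dimension $d$.

One may instead assume that noisy parities on a random $d$-partite hypergraph, with $L$ vertices per part and $L^{d/2-\zeta}$ edges, are pseudorandom for every $\zeta>0$. The same reduction then gives the weaker bound $g\,b^{d/2-\eta}$ for $p\ge2$.

### 4.2 Theoretical Examples

For a sequence of hierarchies with $k\to\infty$, define the *sample exponent* as the infimum of the numbers $\theta$ such that, for every $\varepsilon>0$, some polynomial-time learner has regret at most $\varepsilon$ from $O(k^\theta)$ observations. Without the time restriction this exponent would always be 1, by Lemma 1.

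**Complete trees.** Here the upper and lower bounds meet.

**Corollary 2** *Suppose that Assumption A holds and $p\ge2$. For complete $b$-ary trees with $\log b/\log k\to\beta$, the sample exponent is exactly*
$$1+(d-1)\beta .$$

For $d=2$, these trees have $c(\mathcal H)=b(k-1)/2=k^{1+\beta+o(1)}$. For flat classification the exponent is $d$, although the model has only $O(k)$ parameters.

**Arbitrary trees.** The width decides whether efficiency is costly.

**Corollary 3** *Suppose that Assumption A holds, and fix $p\ge1$. A sequence of hierarchies has sample exponent 1 in every dimension if and only if $w=k^{o(1)}$. Otherwise its sample exponent grows linearly with $d$.*

For example, a binary tree that splits off one class at a time has $c(\mathcal H)=k-1$ but width $k-1$. By Theorems 2 and 3, its exponent for $p\ge2$ is $d$, the same as for flat classification.

**Linear learning.** For $p=1$, the same theorems place the exponent of flat classification between $\lfloor(d+1)/3\rfloor$ and $\lfloor d/2\rfloor+1$. For complete binary trees it is 1. The hierarchy therefore gives a polynomial saving whenever $d\ge5$.

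## 5. Discussion

Flat and hierarchical models have the same number of parameters up to a constant factor. They differ in how many simple cells their decision regions require. For complete trees and kernels of degree at least two, that number determines the sample exponent of efficient learning, under Assumption A. The saving requires only that some narrow hierarchy describe the data well. The learner does not need to know which one.

The results concern worst-case distributions and fixed accuracy. We have not optimized the dependence on $\varepsilon$, and the running time of (1) is a polynomial of high degree. The exact exponent remains open for linear decision functions and for trees whose branching varies greatly between levels.

## Appendix A.

Consider a hypergraph on $m$ vertices whose edges are ordered $s$-tuples of distinct vertices. Call it *expanding* if every set of $t\le m^{0.99}$ edges covers at least $0.9st$ vertices.

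Given a predicate $Q:\{0,1\}^s\to\{\pm1\}$ and a noise rate $\nu\in[0,1/2)$, the associated generator assigns independent uniform bits to the vertices. For each edge it outputs $Q$ applied to the bits of that edge, with the sign flipped independently with probability $\nu$.

**Assumption A:** For every $c>1$ there are infinitely many $s$ for which some balanced $Q$ and some $\nu$ have the following property. On every sequence of expanding hypergraphs with $m\to\infty$ and at most $m^c$ edges, polynomial-size circuits distinguish the output from uniform signs with advantage $o(1)$.

With $\nu=0$, this is the constant-locality pseudorandomness conjecture for the function of Goldreich (2000); see Applebaum and Raykov (2016) and Applebaum and Kachlon (2019). The version with noisy parity goes back to Alekhnovich (2003). Either version suffices. The assumption is used only in Theorem 3 and its consequences.

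We also use four geometric facts.

**F1** (Guth and Katz, 2015). For finite $S\subset\mathbb R^d$ and $D\ge1$, there is a nonzero polynomial $P$ of degree at most $D$ such that each component of $\{P\ne0\}$ contains at most $C_d|S|/D^d$ points of $S$.

**F2** (Solymosi and Tao, 2012, Theorem A.2). The zero set of a nonzero polynomial of degree at most $E$ meets at most $C_{d,E}D^{d-1}$ of these components.

**F3** (Basu, Pollack and Roy, 2006). In fixed dimension, a set of bounded complexity has boundedly many components, each of bounded complexity. A set defined from such sets by a first-order formula of bounded size also has bounded complexity.

**F4** (Clarkson, 1988; Matoušek, 2002). Fix $q$. The arrangement of $J\geq1$ hyperplanes within a simplex in $\mathbb R^q$ can be refined into $O(J^q)$ relatively open simplices. A polytope in $\mathbb R^q$ with $J$ facets can be partitioned into $O(J^{\lfloor q/2\rfloor})$ such simplices.

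## Appendix B.

**Proof of Lemma 1:** The tree has fewer than $2k$ nodes. The predictions at $n$ points are determined by the signs of $O(nk^2)$ linear forms in $O(k)$ coefficients, so there are $(nk)^{O(k)}$ prediction vectors. Symmetrization gives the upper bound for the minimizer of the training error.

For the lower bound, number the leaves from left to right. Take thresholds $t_1<\dots<t_{k-1}$, with $t_0=-\infty$ and $t_k=\infty$. At a node with children $j_1,j_2,\dots$, let $i(a)$ be the last leaf under $j_a$, and set
$$f_{j_1}=0,\qquad f_{j_{a+1}}(x)=f_{j_a}(x)+x_1-t_{i(a)}.\tag{2}$$
If $t_{i-1}<x_1<t_i$, the increment in (2) is positive exactly when $i(a)<i$. Hence $h_f(x)=i$.

Choosing $t_i=i\pm1/3$ assigns either of the labels $i$ and $i+1$ to the point $(i,0,\dots,0)$, independently for each $i<k$. The standard lower bound for $k-1$ shattered points now applies (Devroye, Györfi and Lugosi, 1996, Chapter 14). ∎

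**Proof of Lemma 2:** Insert the test pair, with its unseen label, at position $I$. The resulting $2n$ pairs are independent, identically distributed and independent of $I$. Define $N'_{G,a}$ like $N_{G,a}$, using the indices $i>n$. Averaging over $I$ gives
$$1-E\,GE(\hat h_r)\ge\frac1nE\sum_{G,a}\lambda_{G,a}N'_{G,a}.\tag{3}$$

Condition on the unordered pairs formed by observations $i$ and $n+i$. This fixes the family of subsets of observations cut out by cells. For each such subset $G$ and each $a$, the difference $N_{G,a}-N'_{G,a}$ is a sum of at most $|G|$ independent symmetric terms bounded by 1. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,
$$N'_{G,a}\ge N_{G,a}-\kappa\sqrt{|G|}\quad\text{for all }G,a.$$
On this event, the sum in (3) is at least the optimal value of (1).

The partition in the hypothesis, labeled by $h$, is feasible in (1). By the Cauchy–Schwarz inequality its value is at least
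$$\sum_{i\le n}\big(1-l(Y_i,h(X_i))\big)-\kappa\sqrt{2nM}.$$
Off the event, the sum in (3) is nonnegative and this expression is at most $n$. Thus
$$E\,GE(\hat h_r)\le GE(h)+E\kappa\,\sqrt{2M/n}+1/n.$$
Finally, $\kappa^2\le C_r\log(nk)$. ∎

**Proof of Lemma 3:** We use induction on the dimension. In dimension zero the space is one point, which no set crosses.

In dimension $d\ge1$, take $P$ from F1. If $A$ crosses a component of $\{P\ne0\}$, then one of its nonzero defining polynomials vanishes somewhere on that component. By F1 and F2, the crossed components contribute at most
$$C D^{d-1}\big(|S|/D^{d}\big)^\alpha$$
to the sum, where $C$ does not depend on $D$. Since $d\alpha>d-1$, we can fix $D$ so that this is at most $\rho|S|^\alpha/2$.

It remains to partition $\{P=0\}$. Rotate the coordinates so that the top-degree part of $P$ does not vanish in the last coordinate direction. Each line in that direction then contains at most $D$ zeros. Let $Z_i$ be the set of points that are the $i$th lowest zero on their line. The projection $\pi$ onto the first $d-1$ coordinates is injective on $Z_i$. By F3, the sets $Z_i$ and $\pi(A\cap Z_i)$ have complexity at most some $E'$ depending only on $d$, $D$ and $E$.

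Apply the induction hypothesis to $\pi(S\cap Z_i)$ with parameters $E'$, $\alpha$ and $\rho/(2D)$, and lift the resulting partition to $Z_i$. If $A$ crosses a lifted part, then $\pi(A\cap Z_i)$ crosses its projection. The sets $Z_1,\dots,Z_D$ therefore contribute at most $\rho|S|^\alpha/2$ in total. By F3, the number and complexity of all the parts are bounded. ∎

**Proof of Theorem 1:** Take $R$ from Lemma 3 with $\rho=1/8$. Put
$$B=8R\,2^R,\qquad \phi(0)=0,\qquad \phi(v)=(v-1)\min(v,B)\quad(v\ge1).$$
For a region $U$, define
$$\Phi(U)=|S\cap U|^\alpha\sum_{i=1}^t\phi\big(|h_i(U)|\big).$$
Start from $U=\mathbb R^d$. Whenever $\Phi(U)>0$, apply Lemma 3 to $S\cap U$ and split $U$ into the regions $U\cap\tau$. We claim that
$$\sum_\tau\Phi(U\cap\tau)\le\tfrac12\Phi(U).\tag{4}$$

Fix one of the maps, say $h$, and write
$$v=|h(U)|,\qquad v_\tau=|h(U\cap\tau)|,\qquad \omega_\tau=\Big(\frac{|S\cap U\cap\tau|}{|S\cap U|}\Big)^\alpha\le1 .$$
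It suffices to show that $\sum_\tau\omega_\tau\phi(v_\tau)\le\phi(v)/2$.

For $a\in h(U)$, let $F_a$ be the set of parts $\tau$ with $a\in h(U\cap\tau)$. If $a\ne a'$, their separating set crosses every part in $F_a\cap F_{a'}$. Hence
$$\sum_{\tau\in F_a\cap F_{a'}}\omega_\tau\le\tfrac18.\tag{5}$$

Suppose first that $v\le B$. Summing (5) over ordered pairs of distinct values gives
$$\sum_\tau\omega_\tau\phi(v_\tau)=\sum_\tau\omega_\tau v_\tau(v_\tau-1)\le\tfrac18v(v-1)=\tfrac18\phi(v).$$

Now suppose that $v>B$. There are at most $2^R$ possible sets $F_a$. So all but at most $2^R$ values $a$ have $F_a=F_{a'}$ for some $a'\ne a$. By (5), each such $F_a$ has total weight at most $1/8$. Each remaining $F_a$ has total weight at most $R$. Therefore
$$\sum_\tau\omega_\tau v_\tau=\sum_a\sum_{\tau\in F_a}\omega_\tau\le\frac v8+R2^R\le\frac v4\le\frac{v-1}2 .$$
Since $\phi(v_\tau)\le Bv_\tau$ and $\phi(v)=B(v-1)$, this proves (4).

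Every region that is split has $\Phi\ge2$. By (4), the regions at depth $j$ have total potential at most $2^{-j}\Phi(\mathbb R^d)$. So at most $\Phi(\mathbb R^d)\le Btb|S|^\alpha$ regions are split, and at most $1+RBtb|S|^\alpha$ final regions result. Keep those that meet $S$. They have $\Phi=0$, so all the maps are constant on them.

If a child $U\cap\tau$ is split again, then a separating set crosses $\tau$. In that case $\omega_\tau\le1/8$, so $|S\cap U\cap\tau|\le|S\cap U|/8$. The depth is therefore at most $1+\log_2|S|$. ∎

**Proof of Corollary 1:** Let $S$ contain one point for each value of the vector. Each region of Theorem 1 contains at most one point of $S$, so $|S|\le Ctb|S|^\alpha$. Taking $\alpha=1-1/(d+\eta)$ gives the first claim.

In general position, a vertex of the overlay is an isolated solution of the equations expressing the ties for the maximum at that point. At most $d+1$ functions are tied in each family. Split each family uniformly at random into $d+1$ subfamilies. For a given vertex, with probability bounded below by a positive constant, all its tied functions fall in different subfamilies. They then all appear in the vector of subfamily maximizers at that vertex.

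By F3, one such vector accounts for $O(1)$ vertices. The maximizer of a nonempty subfamily, with ties broken by index, is a separated map. The first claim thus bounds the expected number of these vertices by $O(b^{d+\eta})$, and the bound on all vertices follows. ∎

**Proof of Lemma 4:** We may assume $\eta<1/d$. Put $\alpha=1-1/d+\eta/2$. Order the leaves from left to right and divide them into $\lceil k/w\rceil\le2k/w$ intervals of at most $w$ leaves each.

Fix an interval $\Gamma$ with first leaf $y'$ and last leaf $y''$. Call a node an *exit* if its subtree contains no leaf of $\Gamma$ but its parent's subtree does. The parent of an exit lying to the left of $\Gamma$ is an ancestor of $y'$. The parent of one lying to the right is an ancestor of $y''$. Hence there are at most $k_{y'}+k_{y''}\le2w$ exits.

Let $h_\Gamma(x)$ be the leaf of $\Gamma$ or the exit that the top-down path of $x$ reaches. This map has at most $3w$ values. The paths to two different values diverge at siblings $j$ and $j'$. The two preimages are then separated by $\{f_j>f_{j'}\}$ or by $\{f_j\ge f_{j'}\}$, according to the tie rule. Thus $h_\Gamma$ is $p$-separated.

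Let $S_\Gamma$ be the set of given points with $h_f(x)\in\Gamma$. If it is nonempty, apply Theorem 1 to $h_\Gamma$ and $S_\Gamma$, keeping the regions that meet $S_\Gamma$. On each of them, $h_f$ is constant and takes a value in $\Gamma$. So regions from different intervals are disjoint. By Hölder's inequality, their total number is at most
$$Cw\sum_\Gamma|S_\Gamma|^\alpha\le Cw\,(2k/w)^{1-\alpha}n^\alpha\le C'(kw^{d-1})^{1/d}n^\alpha .$$

Each region is determined by the signs of $J=O(\log 2n)$ polynomials of degree at most $R$. Map $x$ to its vector of nonconstant monomials of degree at most $R$. This vector lies in $\mathbb R^q$ for a constant $q$, and the polynomials become affine functions of it. By F4, their arrangement inside a simplex containing the mapped points can be refined into $O(J^q)$ relatively open simplices.

The preimage of each simplex is a cell of order $\max(R,2q+2)$. It is either contained in the region or disjoint from it. Keep the cells contained in the region. This multiplies the count by $O(J^q)=O(n^{\eta/2})$. ∎

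**Proof of Theorem 2:** If $n<k$, both bounds are trivial for large $C$. Otherwise $\log(nk)\le2\log n$, and the first bound follows from Lemma 2 and Lemma 4 applied to $2n$ points.

For $p=1$, perturb the intercepts so that no siblings are tied at the $2n$ points and the predictions there are unchanged. Each point then satisfies the non-strict inequalities of exactly one leaf. Within a large simplex, those inequalities define a polytope with at most $w+d+1$ facets. By F4, Lemma 2 applies with $M=O(kw^{\lfloor d/2\rfloor})$, provided $r\ge2d+2$. ∎

**Proof of Theorem 3:** We may assume $\eta<1$. Set
$$\zeta=\eta/2,\qquad \gamma=\zeta/(4d),\qquad c=d/\gamma .$$
Take $s$, $Q$ and $\nu$ from Assumption A for this $c$, with $s$ sufficiently large in terms of $d$ and $\eta$. Put
$$L=\lfloor b/(ds^d)\rfloor,\qquad N=\lfloor L^{d-\zeta}\rfloor,\qquad \Delta=(1-2\nu)2^{-s}/s,\qquad \varepsilon=\Delta/2 .$$

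*Step 1: an expander in the grid.* As in the designs of Nisan and Wigderson (1994), view $u\in\{1,\dots,L\}^d$ as a polynomial and put
$$\ell_i(u)=\sum_{a=1}^du_a\,i^{a-1},\qquad i=1,\dots,s.$$
Any $d$ of these values determine $u$. Call the pairs $(i,\ell_i(u))$ the *slabs* of $u$. There are at most $ds^dL\le b$ slabs in all, and two distinct points share fewer than $d$ of them.

Let $W$ be the set of distinct points among $N$ independent uniform grid points. A fixed set of $t$ points is contained in $W$ with probability at most $(N/L^d)^t\le L^{-\zeta t}$.

Call a set $T$ of grid points *bad* if it has fewer than $0.95s|T|$ slabs in total. We show that, with probability $1-o(1)$, $W$ contains no bad set of size at most $L^\gamma$.

Let $T$ be a minimal bad set, of size $t$. By minimality, each $u\in T$ shares more than $0.05s$ of its slabs with other points of $T$. Choose one such point for each shared slab. No point is chosen $d$ times. So $u$ has at least $s/(20d)$ distinct neighbors in $T$, attached to it through distinct slabs.

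Select each point of $T$ independently with probability $\gamma/2$. For large $s$, a given $u$ has fewer than $d$ of these neighbors selected with probability at most $\gamma/2$. Add all such points $u$ to the selection. In some outcome, the resulting set $T_1$ has at most $\gamma t$ points. Every point of $T\setminus T_1$ is determined by $d$ pairs, each consisting of an index $i$ and a point of $T_1$ with the same value of $\ell_i$.

For $t\le L^\gamma$, the number of minimal bad sets of size $t$ is consequently at most
$$2L^{d\gamma t}(st)^{dt}\le2\big(s^dL^{\zeta/2}\big)^t .$$
The probability that $W$ contains one of them is at most $\sum_{t\ge1}2(s^dL^{-\zeta/2})^t=o(1)$.

Now take $m=s\lfloor L^\gamma/s\rfloor$ vertices, divided into $s$ equal parts. Map each slab $(i,v)$ independently to a uniform vertex in part $i$. Each grid point becomes an edge, and $|W|\le m^c$ for large $L$.

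Suppose that $W$ has no bad set of size at most $L^\gamma$, and fix $T\subset W$ of size $t\le m^{0.99}$. Reveal the images of its slabs one at a time. Each repeats an earlier image with conditional probability at most $sm^{-0.01}$. Covering fewer than $0.9st$ vertices requires more than $0.05st$ repeats. Hence the hypergraph of $W$ fails to be expanding with probability at most
$$\sum_{t\ge1}\Big(m^c\,2^s\,(sm^{-0.01})^{0.05s}\Big)^t .$$
This is $o(1)$ once $s>2000c$.

*Step 2: the distributions.* Use the decision functions (2) with $t_i=(L+1)i$. For each of the $g$ subtrees, translate a copy of the grid along the first axis so that all its points are routed into that subtree. Call these copies *blocks*, and let $X$ be uniform on their union. We now describe the labels and redefine the decision functions inside one subtree, in the coordinates $u$ of its block. Different blocks use independent random choices.

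Choose a leaf $y_0$ whose path within the subtree has at least $b$ siblings. Assign a different one of these siblings to each slab $(i,v)$, and fix a leaf $y_{i,v}$ in the subtree of that sibling.

Draw the map from slabs to vertices, and assign uniform bits to the vertices. Let $\sigma_{i,v}$ be the bit received by slab $(i,v)$, and put $z(u)=(\sigma_{i,\ell_i(u)})_{i\le s}$. Let $\xi(u)$ be $Q(z(u))$ with its sign flipped with probability $\nu$. The flips are drawn once for each grid point. Given these choices, define
$$P(Y=y_0\mid u)=\frac{1+\xi(u)}{s+1},\qquad
P(Y=y_{i,\ell_i(u)}\mid u)=\frac{1-\xi(u)/s}{s+1}\quad(i\le s).\tag{6}$$

Fix $z^*$ with $Q(z^*)=1$. Below the root of the subtree, give the nodes on the path to $y_0$ the decision function 0. Give the sibling assigned to $(i,v)$ the function
$$\tfrac12-(\ell_i(u)-v)^2\ \text{ if }\sigma_{i,v}\ne z_i^*,\qquad -1\ \text{ otherwise}.\tag{7}$$
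Unassigned siblings get $-1$. Below an assigned sibling, use constants that lead to $y_{i,v}$.

This rule predicts $y_0$ when $z(u)=z^*$. Otherwise it predicts one of the leaves $y_{i,\ell_i(u)}$. By (6), its accuracy at $u$ is
$$\frac{1-\xi(u)/s}{s+1}+\frac{\xi(u)}s\,\mathbf 1\{z(u)=z^*\}.$$
For each $u$ the vector $z(u)$ is uniform, and $Q$ is balanced. The accuracy averaged over the construction is therefore $1/(s+1)+\Delta$. A learner with regret at most $\varepsilon$ must have average accuracy at least
$$\frac1{s+1}+\frac\Delta2 .\tag{8}$$

*Step 3: the distinguisher.* Suppose that such a learner runs in polynomial time and uses $n=O(gb^{d-\eta})$ observations. Draw $N$ grid points and a map from slabs to vertices as in Step 1. The distinguisher receives one sign for each point of $W$.

It picks a uniformly random block and uses the received signs as $\xi$ there. It generates the other blocks as in Step 2. The first of the $N$ points serves as the test point in the chosen block. Training observations are assigned to uniformly random blocks, and those in the chosen block use the remaining points in order. Their expected number is $n/g=o(N)$, so the points run out with probability $o(1)$, in which case the distinguisher rejects. Otherwise it draws labels by (6), runs the learner, and accepts if the test label is predicted correctly.

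If the signs come from the generator, the acceptance probability is at least the quantity in (8), less $o(1)$.

Suppose instead that the signs are uniform. The test point occurs in the training sample with probability at most $n/(gL^d)=o(1)$. When it does not, its sign is independent of everything the learner sees. By (6), its label is then uniform on $s+1$ classes. So the acceptance probability is at most $1/(s+1)+o(1)$.

The advantage is at least $\Delta/2-o(1)$, and the hypergraph is expanding with probability $1-o(1)$. By averaging, we can fix an expanding hypergraph and all the distinguisher's other random choices while keeping advantage at least $\Delta/3$. The points have integer coordinates of $O(\log k)$ bits, and $k$ and $n$ are polynomial in $m$. The resulting circuit has polynomial size, which contradicts Assumption A.

*Step 4: linear decision functions.* Represent $x\in\mathbb R^d$ by the $d$ coefficients of the polynomial $\sum_ax_aT^{a-1}$ together with the $2d-1$ coefficients of its square. Both $\ell_i(x)$ and $\ell_i(x)^2$ are linear in these $3d-1$ features. Translating a block only changes $v$ in (7). So all the functions in (2) and (7) are affine in the features, and Steps 2 and 3 apply unchanged. ∎

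For the variant with random hypergraphs in Section 4.1, omit Step 1. Take $s=d$, $\ell_i(u)=u_i$, one vertex per slab, $Q$ equal to parity, and $N=\lfloor L^{d/2-\zeta}\rfloor$.

**Proof of Corollary 2:** A complete $b$-ary tree has width $(b-1)\log_bk$, so Theorem 2 gives the upper bound. If $\beta=0$ or $d=1$, Lemma 1 gives the lower bound. Otherwise, apply Theorem 3 to the $g=k/b$ lowest subtrees, each of which has width $b-1$. ∎

**Proof of Corollary 3:** If $w=k^{o(1)}$, the exponent is 1 by Theorem 2 and Lemma 1. Otherwise $w\ge k^\beta$ along a subsequence, for some $\beta>0$. For $d\ge5$, Theorem 3 with $g=1$ shows that the exponent is at least $\beta\lfloor(d+1)/3\rfloor$. By Theorem 2 it is at most $d$. ∎

## References

P. K. Agarwal, J. Matoušek, and M. Sharir. On range searching with semialgebraic sets II. *SIAM J. Comput.*, 42, 2013.

P. K. Agarwal, O. Schwarzkopf, and M. Sharir. The overlay of lower envelopes and its applications. *Discrete Comput. Geom.*, 15, 1996.

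M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

B. Applebaum and E. Kachlon. Sampling graphs without forbidden subgraphs and unbalanced expanders with negligible error. *FOCS*, 2019.

B. Applebaum and P. Raykov. Fast pseudorandom functions based on expander graphs. *TCC*, 2016.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, second edition. Springer, 2006.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 4, 1989.

K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Comput.*, 17, 1988.

A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.

A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. *NIPS*, 2012.

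A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

I. Diakonikolas, D. M. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

O. Goldreich. Candidate one-way functions based on expander graphs. *ECCC*, TR00-090, 2000.

L. Guth and N. H. Katz. On the Erdős distinct distances problem in the plane. *Ann. of Math.*, 181, 2015.

V. Koltun and M. Sharir. The partition technique for overlays of envelopes. *SIAM J. Comput.*, 32, 2003.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

J. Matoušek and Z. Patáková. Multilevel polynomial partitions and simplified range searching. *Discrete Comput. Geom.*, 54, 2015.

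N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. System Sci.*, 49, 1994.

C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory*, 52, 2006.

M. Sharir. Almost tight upper bounds for lower envelopes in higher dimensions. *Discrete Comput. Geom.*, 12, 1994.

M. Sharir and P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.

J. Solymosi and T. Tao. An incidence theorem in higher dimensions. *Discrete Comput. Geom.*, 48, 2012.

H. Wang, X. Shen, and W. Pan. Large margin hierarchical classification with mutually exclusive class membership. *J. Mach. Learn. Res.*, 12, 2011.
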